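\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydefinition}{Definition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A Short Proof for Online Scheduling of Unit Jobs to Minimize the Number of Calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit jobs with integer release times and deadlines arrive online and must be run on calibrated machines, of which there is an unlimited supply. A calibration takes $\lambda$ steps and is then valid for $T$ steps. Every job window has length at least $\lambda+1$, and the goal is to use few calibrations. Chen and Zhang gave a deterministic algorithm with competitive ratio $3(e+1)\lambda+3e+7$. Sun, Yang and Zhang lowered the ratio to $6(\lambda+1)$.

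We give a short, self-contained proof of the stronger bound $3\lambda+5$. The algorithm has one rule for starting calibrations. Its cost is bounded by an induction of a few lines, and its feasibility follows from one integral. A small addition to the proof gives the ratio $\lambda+5$, whereas no deterministic algorithm beats $\lambda+1$ when $T\geq\lambda+1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An online scheduler has to pay for capacity before it knows all the work that the capacity could serve. In the calibration model of Bender et al.~\cite{BBLMP}, capacity comes in pieces of a fixed length, since one calibration makes one machine usable for $T$ steps. Chen and Zhang~\cite{CZ} posed the online problem in which unit jobs have hard deadlines, machines are unlimited, and a calibration takes effect $\lambda$ steps after it is started.

An algorithm is \emph{$c$-competitive} if it meets all deadlines with at most $c\cdot\OPT+\beta$ calibrations, where $\OPT$ is the offline optimum and $\beta$ does not depend on the jobs. The main theorem of~\cite{CZ} states that some deterministic algorithm is $(3(e+1)\lambda+3e+7)$-competitive. This paper gives a simple proof of that theorem.

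\subsection{Our Contributions}

We work in the model of~\cite{CZ}, recalled in Section~\ref{sec:model}. For all integers $\lambda\geq0$ and $T\geq1$, we obtain the ratio $3\lambda+5$ with $\beta=0$ (Theorem~\ref{thm:main}). This implies the theorem of Chen and Zhang.

The algorithm starts calibrations in \emph{rounds} of $3\lambda+5$. A round has a \emph{credit} on each time interval, given by an explicit formula. A new round is opened when an interval that ends soon contains more jobs than credit. Apart from the standard property of Earliest Deadline First, the analysis has two steps.
\begin{enumerate}
\item There are at most $\OPT$ rounds. We sort the optimal calibrations by time and compare the $k$-th of them with the $k$-th round.
\item Every interval has as many slots as it has jobs. We integrate the inequalities that the algorithm maintains.
\end{enumerate}

As a supplement, smaller rounds give the ratio $\lambda+5$ (Theorem~\ref{thm:sharp}). For $T\geq\lambda+1$, the best deterministic ratio therefore lies between $\lambda+1$ and $\lambda+5$.

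\subsection{Related Work}

Bender et al.~\cite{BBLMP} studied the offline problem, and Angel et al.~\cite{ABCZ} added the activation time. The online problem with $\lambda=0$ is the unit-job case of Saha's rent minimization problem~\cite{Saha}. If in addition $T=\infty$, it is online machine minimization for unit jobs, whose optimal deterministic ratio is $e$~\cite{BKP,DMPY}.

Chen and Zhang~\cite{CZ} separate jobs with long windows from jobs with short windows. For long windows they transform an optimal solution into the online one by repeated exchanges. For short windows they reduce to $\lambda=0$, cut time into blocks, and call the algorithm of Devanur et al.~\cite{DMPY}.

The closest work, and the simplest earlier proof known to us, is due to Sun, Yang and Zhang~\cite{SYZ}. They avoid the split into long and short windows by following an auxiliary algorithm whose fictitious machines last $3T$ steps and reach into the past. They bound its cost by exchanges on optimal completions of partial solutions (Lemmas 7--13 of their arXiv version). They prove feasibility with a dyadic partition and three classes of rounds (Lemmas 15--19), and they treat $\lambda>0$ by a further reduction.

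Several ingredients below come from these papers. Looking about $\lambda+T$ steps ahead, and calibrating in rounds at times $t$ and $t+T$, are ideas of~\cite{CZ}. Triggering rounds by fictitious capacity in the past, and charging that capacity to real slots round by round, are ideas of~\cite{SYZ}. Our credit is a variant of their fictitious machine. The weight $dz/z$ on a range of ratio $e$ comes from the fractional schedule of~\cite{DMPY}.

The simplification lies in the analysis. A ``greedy stays ahead'' comparison with one fixed optimal solution replaces the exchange arguments. The logarithmic weight turns out to work for machines that expire, and it replaces the dyadic partition. The activation time is absorbed in a single inequality, so no reduction is needed. Table~\ref{tab} lists the ratios.

\begin{table}[htbp]
\centering
\caption{Deterministic competitive ratios for unit jobs}
\label{tab}
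\begin{tabular}{lcc}
\toprule
Source & $\lambda=0$ & Any $\lambda\geq 0$\\
\midrule
Chen and Zhang~\cite{CZ} & $3e+7$ & $3(e+1)\lambda+3e+7$\\
Sun, Yang and Zhang~\cite{SYZ} & $6$ & $6\lambda+6$\\
Theorem~\ref{thm:main} & $5$ & $3\lambda+5$\\
Theorem~\ref{thm:sharp} & $5$ & $\lambda+5$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview}

Section~\ref{sec:prelim} contains the model, the lemma on Earliest Deadline First, and the lower bound. Section~\ref{sec:alg} gives the algorithm and proves the main theorem. Section~\ref{sec:sharp}, which the main theorem does not use, improves the coefficient of $\lambda$. Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Model}
\label{sec:model}

Integers $\lambda\geq0$ and $T\geq1$ are given, and time is discrete. A calibration started at time $t$ provides one \emph{slot} at each integer time in $[t+\lambda,t+\lambda+T)$. Any finite number of calibrations may be started at the same time.

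The input is a finite set $\J$ of unit jobs. Job $j$ has an integer release time $r_j\geq0$ and an integer deadline $d_j\geq r_j+\lambda+1$. It needs a slot of its own in its \emph{window} $[r_j,d_j)$. An online algorithm learns of $j$ at time $r_j$, before it makes the decisions of that step. The cost is the number of calibrations.

\subsection{Notations and Definitions}

We write $x^+=\max\{x,0\}$ and
\[
\J(u,d)=\{j\in\J: r_j\geq u,\ d_j\leq d\},\qquad
\J_t(u,d)=\{j\in\J(u,d): r_j\leq t\}.
\]
All jobs of $\J(u,d)$ must run in $[u,d)$, and $\J_t(u,d)$ consists of those known at time $t$.

\subsection{Description of the Solution}

At each time, \emph{Earliest Deadline First} (EDF) gives the available slots to the waiting jobs with the smallest deadlines. This is an online rule, so by the following standard fact (see~\cite{BBLMP,SYZ}) we only have to choose the calibrations.

\begin{lem}
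\label{lem:edf}
If $[r,d)$ contains at least $|\J(r,d)|$ slots for all integers $0\leq r<d$, then EDF meets every deadline.
\end{lem}
\begin{proof}
Suppose that a job $j$ is still waiting at its deadline $d$. Let $r\geq0$ be the least integer such that every slot in $[r,d)$ runs a job with deadline at most $d$. If $r>0$, some slot at time $r-1$ was not given to such a job, so no such job was left waiting after that step. Hence $j$ and all jobs run in $[r,d)$ were released at time $r$ or later, which also holds if $r=0$. Thus $|\J(r,d)|$ exceeds the number of slots in $[r,d)$, a contradiction.
\end{proof}

\subsection{Lower Bound}

The next lemma scales up the burst of jobs used in~\cite{CZ}. It serves only to show how far the upper bounds are from optimal.

\begin{lem}
\label{lem:lower}
If $T\geq\lambda+1$, no deterministic algorithm is $c$-competitive for any $c<\lambda+1$.
\end{lem}
\begin{proof}
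Release nothing before time $\lambda$, and let $B$ be the number of calibrations that the algorithm starts before that time. At time $\lambda$, release $M(\lambda+1)$ jobs with deadline $2\lambda+1$. Offline, $M$ calibrations started at time $0$ suffice. A calibration started at time $\lambda$ or later serves at most one of the jobs, so the algorithm pays at least $M(\lambda+1)-BT$. Let $M\to\infty$.
\end{proof}

\section{Algorithm for Jobs with Arbitrary Windows}
\label{sec:alg}

\subsection{The Algorithm}

\begin{mydefinition}[Round and Credit]
A \emph{round} opened at time $t$ consists of $3(\lambda+1)$ calibrations started at time $t$ and two started at time $t+T$. Number the rounds in the order in which they are opened. Let $t_i$ be the opening time of round $i$, and let $a_i=t_i+\lambda$. The \emph{credit} of round $i$ on $[u,d)$ is
\[
w_i(u,d)=\min\bigl\{T,\ (\min\{d,\,a_i+2T\}-u)^+\bigr\}.
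\]
\end{mydefinition}

Round $i$ provides $3(\lambda+1)$ slots per step in $[a_i,a_i+T)$ and two slots per step in $[a_i+T,a_i+2T)$. The credit has a simple meaning: \emph{a single calibration that expires by time $a_i+2T$ has at most $w_i(u,d)$ slots in $[u,d)$.}

\begin{algorithm}
\caption{Calibration by Credits}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\WHILE{some integers $0\leq u<d\leq t+\lambda+T$ satisfy $|\J_t(u,d)|>\sum_i w_i(u,d)$, where $i$ ranges over the rounds opened so far}
\STATE Open a round at time $t$
\ENDWHILE
\STATE Fill the slots at time $t$ by EDF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Shrinking an interval does not increase its credit, so it is enough to test the pairs in which $u$ is a release time and $d$ is a deadline.

\subsection{The Analysis}

We first bound the number of rounds. The bound also shows that the while loop terminates.

\begin{lem}
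\label{lem:count}
Algorithm~\ref{alg} opens at most $\OPT$ rounds.
\end{lem}
\begin{proof}
Let $[s_i,s_i+T)$, with $s_1\leq\dots\leq s_{\OPT}$, be the calibrated intervals of an optimal solution. We show by induction on $k$ that if round $k$ is opened, then $k\leq\OPT$ and $s_k<a_k+T$.

Let $(u,d)$ be the pair that triggers round $k$. For $i<k$ we have $s_i+T<a_i+2T$, so the $i$-th optimal calibration has at most $w_i(u,d)$ slots in $[u,d)$. More than $\sum_{i<k}w_i(u,d)$ jobs must run in $[u,d)$. Hence some optimal calibration of index at least $k$ has a slot there. This gives $k\leq\OPT$ and $s_k<d\leq a_k+T$.
\end{proof}

When the while loop ends at time $t$, we have
\begin{equation}
\label{eq:inv}
|\J_t(u,d)|\leq\sum_{i:\,t_i\leq t}w_i(u,d)
\qquad\text{for all integers } 0\leq u<d\leq t+\lambda+T.
\end{equation}
The next lemma turns these credits into real slots.

\begin{lem}
\label{lem:slots}
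For all integers $0\leq r<d$, Algorithm~\ref{alg} provides at least $|\J(r,d)|$ slots in $[r,d)$.
\end{lem}
\begin{proof}
Let $L=\min\{T,d-r\}$. For $j\in\J(r,d)$ let $z_j=\min\{T,d-r_j\}\in(0,L]$, and for real $z\in(0,L]$ let $S_z=\{j\in\J(r,d): z\leq z_j<ez\}$. Since $\int_{z_j/e}^{z_j}dz/z=1$,
\[
|\J(r,d)|=\int_0^L|S_z|\,\frac{dz}{z}.
\]
Every job of $S_z$ is released in $[u_z,\tau_z]$, where
\[
u_z=\begin{cases}\lceil d-ez\rceil&\text{if } z\leq L/e,\\ r&\text{if } z>L/e,\end{cases}
\qquad
\tau_z=\min\{\lfloor d-z\rfloor,\ d-\lambda-1\}.
\]
(For $z\leq L/e$, note that $z_j<ez\leq T$ forces $z_j=d-r_j$.) As $\tau_z\geq d-\lambda-T$, inequality~\eqref{eq:inv} at time $\tau_z$ bounds the size of a nonempty $S_z$ by $\sum_{i:\,t_i\leq\tau_z}w_i(u_z,d)$. The condition $t_i\leq\tau_z$ says that $a_i<d$ and $z\leq d-t_i$. Therefore
\begin{equation}
\label{eq:charge}
|\J(r,d)|\leq\sum_{i:\,a_i<d}c_i,
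\qquad\text{where }\ c_i=\int_0^{\min\{L,\,d-t_i\}}\frac{w_i(u_z,d)}{z}\,dz .
\end{equation}
The integrand is at most $e$, because $w_i(u_z,d)\leq\min\{T,d-u_z\}\leq ez$. It remains to check that round $i$ provides at least $c_i$ slots in $[r,d)$.

\textbf{Case 1:} $r\leq a_i<d$. Let $\ell=\min\{T,d-a_i\}\geq1$. The round provides at least $3(\lambda+1)\ell$ slots in $[r,d)$, and $c_i\leq e(\ell+\lambda)\leq3(\lambda+1)\ell$.

\textbf{Case 2:} $a_i<r$. Write $\min\{d,a_i+2T\}=d-g$, and let $h=(d-g-r)^+$. The round provides at least $2h$ slots in $[r,d)$. For $L/e<z\leq L$ the credit is at most $h$, so this range contributes at most $h$ to $c_i$. For $z\leq L/e$ the credit is zero unless $u_z<d-g$, which requires $z>g/e$. So this range contributes at most $e\,(L/e-g/e)^+=(L-g)^+\leq h$. Hence $c_i\leq2h$.
\end{proof}

\begin{thm}
\label{thm:main}
For all integers $\lambda\geq0$ and $T\geq1$, and unit jobs with windows of length at least $\lambda+1$, the deterministic online Algorithm~\ref{alg} meets every deadline with at most $(3\lambda+5)\cdot\OPT$ calibrations. In particular, it is $(3(e+1)\lambda+3e+7)$-competitive, and it is $5$-competitive when $\lambda=0$.
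\end{thm}
\begin{proof}
The deadlines are met by Lemmas~\ref{lem:edf} and~\ref{lem:slots}. By Lemma~\ref{lem:count} there are at most $\OPT$ rounds, and each has $3(\lambda+1)+2$ calibrations.
\end{proof}

\section{Algorithm with Smaller Rounds}
\label{sec:sharp}

Case~1 above needs more than $\lambda+3$ initial calibrations only when $\ell\leq2$. We can save the excess by counting separately the jobs released at the last two possible times.

\begin{thm}
\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:main}, some deterministic online algorithm meets every deadline with at most $(\lambda+5)\cdot\OPT$ calibrations.
\end{thm}
\begin{proof}
Let $\mu=\lambda+2$. If $T\leq\mu$, start one calibration for each job at its release. This costs $|\J|\leq T\cdot\OPT$, which is small enough.

If $T>\mu$, run Algorithm~\ref{alg} with rounds of $\lambda+3$ calibrations at time $t$ and two at time $t+T$. The credits are unchanged, so Lemma~\ref{lem:count} and~\eqref{eq:inv} still hold. We have to reprove Lemma~\ref{lem:slots}, and we keep the notation of its proof.

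Let $u^*=\max\{r,d-\mu\}$. By~\eqref{eq:inv} at time $d-\lambda-1$, at most $\sum_{i:\,a_i<d}w_i(u^*,d)$ jobs of $\J(r,d)$ have $d-r_j\leq\mu$. The other jobs have $z_j>\mu$, so they exist only if $L>\mu$, and they lie in no $S_z$ with $z\leq\mu/e$. They are released by time $d-\lambda-3$. We may therefore count them as in~\eqref{eq:charge}, using $\tau_z=\min\{\lfloor d-z\rfloor,d-\lambda-3\}$, which is at least $d-\lambda-T$ since $T\geq3$. This gives $|\J(r,d)|\leq\sum_{i:\,a_i<d}c_i'$, where
\[
c_i'=w_i(u^*,d)+\int_{\mu/e}^{\min\{L,\,d-t_i\}}\frac{w_i(u_z,d)}{z}\,dz
\]
and the integral is present only if $L>\mu$ and $a_i\leq d-3$. When it is present, its upper limit exceeds $\mu$.

\textbf{Case 1:} $r\leq a_i<d$. The round provides at least $(\lambda+3)\ell$ slots in $[r,d)$. If the integral is absent, then $c_i'\leq\mu\leq(\lambda+3)\ell$. Otherwise $\ell\geq3$, and
\[
c_i'\leq\mu+e(\ell+\lambda-\mu/e)=e(\ell+\lambda)\leq3\ell+3\lambda\leq(\lambda+3)\ell .
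\]

\textbf{Case 2:} $a_i<r$. The round provides at least $2h$ slots in $[r,d)$. If the integral is absent, then $c_i'\leq h$ because $u^*\geq r$. Otherwise $w_i(u^*,d)\leq(\mu-g)^+$, the range $\mu/e<z\leq L/e$ contributes at most $(L-\max\{\mu,g\})^+$, and the range $z>L/e$ contributes at most $h$. As $L>\mu$, the first two bounds add up to $(L-g)^+\leq h$. Hence $c_i'\leq2h$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

One induction and one integral, together with the standard property of EDF, prove the theorem of Chen and Zhang for unit jobs with the smaller ratio $3\lambda+5$. For $T\geq\lambda+1$, Lemma~\ref{lem:lower} and Theorem~\ref{thm:sharp} determine the best deterministic ratio up to an additive $4$. We leave its exact value open. In particular, for $\lambda=0$ and unrestricted $T$ it lies between $e$~\cite{DMPY} and $5$.

\end{document}
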